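\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Mod}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{How many linear assumptions on interference\\ does an A/B test need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the treatment of any unit may affect the outcome of any other, a randomized experiment cannot consistently estimate the average total treatment effect. Assumptions are needed, and this paper determines how many. We consider $N$ units with outcomes in an interval of length $M$. We count as one assumption a linear equation in the potential outcomes that holds automatically when there is no interference. Whichever $r$ such equations are assumed, and however large $N$ is, every design and estimator have worst-case mean squared error at least $M^2/(1+\sqrt{r+1})^2$. Suitably chosen equations allow an error of $(1+o(1))M^2/\min(r,N)$ as $r$ and $N$ grow. To first order, then, $r$ assumptions are worth at most an interference-free experiment on $r$ units. If the design must be Bernoulli, the best error with $1\le r\le 2^N$ equations is $\frac14M^2(1-r/2^N)+O(M^2/\sqrt N)$. We also find the optimal worst-case expected length of confidence intervals, up to constants, at all levels of 95\% and above. As a consequence, Gaussian tails at the $\sqrt N$ scale can be achieved if and only if $r/N\to\infty$. The lower bounds extend to nonlinear equations that are continuous and odd in the centered outcomes.
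\end{abstract}

\section{Introduction}

Units in an experiment interfere when the outcome of one depends on the treatments of others. A vaccine protects people who did not receive it (Hudgens and Halloran, 2008), and a new feature on a social platform reaches the friends of those who were given it (Ugander et al., 2013). Basse and Airoldi (2017) proved that when interference is unrestricted, no sample size is large enough to learn the effect of treating everyone. Analysts therefore adopt models of interference, and the usual ones amount to exponentially many equations among the potential outcomes. In this paper we count the equations that are actually needed for a given precision.

\subsection{Background and set-up}

We work in the design-based framework. Each of $N$ units has a fixed potential outcome, in an interval of length $M$, for each of the $2^N$ assignments of treatments $A$ and $B$. Only the assignment is random. Manski (2013) showed that identification fails when nothing is assumed about these outcomes. Basse and Airoldi (2017, Theorem~2) gave a finite-sample statement: under Bernoulli or complete randomization, every estimator of the average total treatment effect has mean squared error (MSE) at least $M^2/8$ for some potential outcomes. They linked the difficulty, informally, to the number of unknown parameters and to the fraction of assignments that are informative about each unit.

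Recent work optimizes over all designs and estimators within a given model. Without interference the minimax MSE is $(1+o(1))M^2/N$ (Karwa and Airoldi, 2026, Theorem~6.1.1; see also Hull, 2026, and Sudijono et al., 2026). Kandiros et al.\ (2026) bound the minimax MSE under neighborhood interference on a known network. The work closest to ours is Karwa and Airoldi (2026), who allow any exposure mapping in the sense of Aronow and Samii (2017). They obtain lower bounds by altering sets of potential outcomes that are likely to go unobserved together.

In those models, each assumption says that two potential outcomes of the same unit are equal. An analyst may instead assume something about aggregates, for instance that an estimator is unbiased or that spillovers cancel on average. One such equation can involve all $N2^N$ potential outcomes, so that none of them can be altered alone. The existing bounds leave open whether a few well-chosen equations of this kind restore consistency. Economy is desirable, because exposure models cannot be validated from the experimental data alone (Gao et al., 2026).

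\subsection{Contributions}

A \emph{restriction} will mean a linear equation, or more generally a continuous odd one, that holds whenever there is no interference (Definition~\ref{def:restriction}). We prove three groups of results for bounded outcomes.

First, we give a lower bound that holds for every model with $r$ restrictions, every design and every estimator, and we show that its leading constant is sharp (Section~\ref{sec:main}). For Bernoulli and complete randomization we find how far the $M^2/8$ bound extends: it survives until $r$ reaches about half the number of possible assignments. Second, we determine the order of the shortest honest confidence intervals (Section~\ref{sec:ci}). Third, we treat restrictions that concern one unit at a time, models that ignore the labels of the units, and exposure mappings (Section~\ref{sec:discussion}). Table~\ref{tab} lists the resulting thresholds.

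\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Goal, uniformly over the model & Number of restrictions\\
\hline
Consistency & $r\to\infty$\\
MSE of order $1/N$ & $\liminf r/N>0$\\
Gaussian tails at the $\sqrt N$ scale & $r/N\to\infty$\\
Consistency with unit-level restrictions & $r/N\to\infty$\\
Consistency with a label-invariant model & $\log r/\log N\to\infty$\\
Consistency under the Bernoulli Design & $r\ge(1-o(1))2^N$\\
\hline
\end{tabular}
\caption{Thresholds as $N\to\infty$. If the condition fails, no model of the stated type meets the goal. If it holds, some linear model of that type does.}
\label{tab}
\end{table}

For theorists, these results turn an impossibility theorem into a rate of exchange between assumptions and observations. For practitioners, they show that a fixed number of aggregate assumptions cannot justify the small standard errors of a large experiment.

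The tools are classical. The lower bounds use the Borsuk--Ulam theorem in the manner of Hobby and Rice (1965). The constructions use Hadamard matrices, as in balanced half-sampling (McCarthy, 1969), and the shrinkage factor of Hodges and Lehmann (1950). Without interference, designs with few assignments are known to have large worst-case error (Nordin and Schultzberg, 2020), and there are bounds of a similar kind for randomness extractors (Radhakrishnan and Ta-Shma, 2000). The new point is that $r$ restrictions force an accurate design to concentrate on about $r$ assignments.

\section{Between no interference and arbitrary interference}
\label{sec:main}

\subsection{Setup}

We code $A$ as $+1$ and $B$ as $-1$. Assignments are vectors $z\in\calZ=\{-1,1\}^N$, with $\A=(1,\dots,1)$ and $\B=-\A$. A \emph{table} $Y$ lists an outcome vector $Y(z)\in\mathbb R^N$ for every $z$. We measure outcomes from the midpoint of their range.

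\begin{assumption}[bounded outcomes]\label{as:bounded}
For all $i$ and $z$, $|Y_i(z)|\le M/2$.
\end{assumption}

All tables below satisfy Assumption~\ref{as:bounded}. The estimand is the average total treatment effect
\[
\theta(Y)=\overline Y(\A)-\overline Y(\B).
\]
Given $Y$, let $Y^\circ_i(z)$ equal $Y_i(\A)$ if $z_i=1$ and $Y_i(\B)$ if $z_i=-1$. The table has \emph{no interference} if $Y=Y^\circ$. We call $Y_i(z)-Y_i^\circ(z)$ the \emph{spillover} on unit $i$.

\begin{definition}\label{def:restriction}
A restriction is an equation $\ell(Y)=0$, where the real function $\ell$ is continuous, satisfies $\ell(-Y)=-\ell(Y)$, and vanishes on all tables with no interference. A model with $r$ restrictions is the set $\Mod$ of tables that satisfy a given list of at most $r$ restrictions.
\end{definition}

The main case is that of linear $\ell$, where $r$ is the number of parameters removed from the $N2^N$ of arbitrary interference. All our upper bounds use linear restrictions.

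\begin{example}
Each of the following is one restriction.
\begin{itemize}
\item $Y_i(z)=Y_i(z')$, for a given unit and two given assignments with $z_i=z'_i$.
\item The difference in means is unbiased for $\theta$ under a given completely randomized design.
\item The median spillover under a given assignment is zero.
\end{itemize}
The first two are linear and the third is not.
\end{example}

\begin{remark}
Some conditions on $\ell$ are unavoidable. Without oddness, the single equation $\sum_z\|Y(z)-Y^\circ(z)\|_2^2=0$ would exclude all interference. If $\ell$ did not have to vanish under no interference, one could simply assume $\theta=0$.
\end{remark}

A design $\R$ is the distribution of the assignment $Z$, and an estimator is any function $\hat\theta(Z,Y(Z))$. Both may depend on the model. Define
\[
\Risk(\Mod,\R)=\inf_{\hat\theta}\sup_{Y\in\Mod}\E_\R\big[(\hat\theta-\theta(Y))^2\big],
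\qquad
\Risk(\Mod)=\inf_\R\Risk(\Mod,\R).
\]

\subsection{Inference with $r$ restrictions}

Our first result does not involve $N$.

\begin{theorem}\label{th:lower}
For every $N\ge1$, $r\ge0$ and every model $\Mod$ with $r$ restrictions,
\[
\Risk(\Mod)\ge\frac{M^2}{(1+\sqrt{r+1})^2}.
\]
Under any design, an estimator that is unbiased on $\Mod$ has worst-case variance at least $M^2/(r+1)$.
\end{theorem}

The proof covers $\calZ$ by $r+1$ sets. On each set, some table in the model with $\theta=0$ produces, at every assignment, the same data as a table with $|\theta|=M$. A design cannot make all $r+1$ sets unlikely. For example, a guaranteed root mean squared error of $M/100$ requires at least $9800$ restrictions, even with a billion units.

For $r=0$ the bound is $M^2/4$, a value that also follows from Karwa and Airoldi (2026, Theorem~4.1.2). It is attained by treating everyone with $A$ and reporting the mean outcome. The next result shows that the bound is also sharp for large $r$. A \emph{Hadamard order} is the size of a square $\pm1$ matrix with orthogonal rows. Let $h_N$ be the least Hadamard order that is at least $N$.

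\begin{theorem}\label{th:upper}
(a) For all $N$ and $r$, some model with $r$ linear restrictions has
\[
\Risk(\Mod)\le\frac{h_N}{N}\cdot\frac{M^2}{\min(r+1,h_N)}.
\]
(b) Suppose that $r\ge1$ divides $N$ and that $r+1$ is a Hadamard order. Then some model with $r$ linear restrictions has
\[
\Risk(\Mod)\le\frac{M^2}{(1+\sqrt r)^2},
\]
and admits a design with an unbiased estimator of variance at most $M^2/r$.
\end{theorem}

In case (b), the upper bounds are the lower bounds of Theorem~\ref{th:lower} for one restriction fewer. For general $N$, the number $q+1$ is a Hadamard order for every prime $q\equiv3\pmod4$ (Paley, 1933). The prime number theorem for arithmetic progressions then gives $h_N/N\to1$. Combining the two theorems, and using for $r>N$ the no-interference minimax risk quoted in Section~1.1, we obtain
\begin{equation}\label{eq:law}
\inf_\Mod\Risk(\Mod)=(1+o(1))\frac{M^2}{\min(r,N)}\qquad\text{as }\min(r,N)\to\infty,
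\end{equation}
where the infimum is over models with $r$ restrictions.

\begin{example}
The design in Theorem~\ref{th:upper}(b) splits the units into $r$ equal groups and uses $r+1$ assignments, each constant on groups. One of them is $\A$. For each of the others, the model assumes that the total spillover is the same in the two arms. These $r$ equations hold in particular if there is no interference between groups. That model has minimax rate $1/r$ (Karwa and Airoldi, 2026, Section~7), so $r$ of its linear consequences already deliver its rate.
\end{example}

\subsection{Standard designs}

Designs used in practice spread their probability over very many assignments, and this raises the number of restrictions needed. Let $\tau_k$ be the probability that $Z$ falls outside the $k$ most likely assignments of $\R$.

\begin{theorem}\label{th:fixed}
Fix a design $\R$.

(a) Every model with $r$ restrictions has $\Risk(\Mod,\R)\ge\frac14M^2\tau_{r+1}$.

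(b) Let $L(z,y)$ be an estimator that is linear in $y$, satisfies $|L|\le M$ under Assumption~\ref{as:bounded}, and has MSE at most $v$ on all tables with no interference. For every $r\ge1$, some model with $r$ linear restrictions has
\[
\Risk(\Mod,\R)\le\Big(\tfrac12M\sqrt{\tau_{r-1}}+\sqrt v\Big)^2.
\]
\end{theorem}

Basse and Airoldi consider three designs. The Bernoulli Design is uniform on $\calZ$. The Conditional Bernoulli Design is uniform on $\calZ\setminus\{\A,\B\}$. The Completely Randomized Design is uniform on the assignments that give $A$ to exactly $N_A$ units, and we take $N_A/N$ bounded away from $0$ and $1$.

\begin{corollary}\label{cor:standard}
Let $\R$ be one of these three designs, and let $n$ be the size of its support. Uniformly in $1\le r\le n$, the infimum over models with $r$ restrictions satisfies
\[
\inf_\Mod\Risk(\Mod,\R)=\frac{M^2}{4}\Big(1-\frac rn\Big)+O\Big(\frac{M^2}{\sqrt N}\Big).
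\]
\end{corollary}

By Theorem~\ref{th:fixed}(a), the bound $M^2/8$ remains true after any $n/2-1$ restrictions are imposed. For the Bernoulli Design this is $2^{N-1}-1$ restrictions. By the corollary, the fraction $1/2$ cannot be increased.

\section{Caution when relying on standard errors}
\label{sec:ci}

By \eqref{eq:law}, $N$ restrictions can deliver the MSE of an experiment without interference. We now show that they cannot deliver its Gaussian tails.

An interval $I(Z,Y(Z))$ is \emph{honest} at level $1-\alpha$ if it contains $\theta(Y)$ with probability at least $1-\alpha$ for every $Y\in\Mod$. Its length may depend on the data. Let $\Lambda_N(r,\alpha)$ be the infimum of $\sup_{Y\in\Mod}\E_\R|I|$ over all models with $r$ restrictions, all designs and all honest intervals.

\begin{theorem}\label{th:ci}
For all $N\ge1$, $r\ge0$ and $0<\alpha\le1/20$, up to universal constant factors,
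\[
\Lambda_N(r,\alpha)\asymp M\min\bigg\{1,\ \frac1{\sqrt{\alpha(r+1)}}+\sqrt{\frac{\log(1/\alpha)}N}\bigg\}.
\]
\end{theorem}

For $r\le N$ the first term in the sum determines the order. Chebyshev's inequality applied to Theorem~\ref{th:upper} is then optimal up to a constant: its factor $1/\sqrt\alpha$ cannot be replaced by a normal quantile.

\begin{corollary}\label{cor:gauss}
Fix $M$ and a sequence $r_N$. The following are equivalent.
\begin{enumerate}
\item[(i)] There are models $\Mod_N$ with $r_N$ restrictions, designs, estimators and a constant $\sigma>0$ such that, for every $x>0$,
\[
\limsup_{N\to\infty}\sup_{Y\in\Mod_N}\Prob\big(\sqrt N\,|\hat\theta-\theta|>x\big)\le2e^{-x^2/(2\sigma^2)}.
\]
\item[(ii)] $r_N/N\to\infty$.
\end{enumerate}
\end{corollary}

In particular, with $O(N)$ restrictions, $\sqrt N(\hat\theta-\theta)$ cannot satisfy a central limit theorem that has mean zero and bounded variance and holds uniformly over the model.

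\section{Discussion}
\label{sec:discussion}

\subsection{Other estimands and inequality assumptions}

Changing the definition of the causal effect does not avoid these bounds. Let $\tilde\theta$ be any continuous odd estimand that equals $\theta$ when there is no interference. Examples are the average effect of treating one unit alone and the expected average treatment effect of S\"avje et al.\ (2021). The equation $\tilde\theta-\theta=0$ is itself a restriction, and it can be added to any model. Hence the lower bounds of Theorems~\ref{th:lower}, \ref{th:fixed} and~\ref{th:ci} hold for $\tilde\theta$ with $r+1$ in place of $r$. The upper bounds hold at the cost of one more restriction.

Assumptions of the form $\ell(Y)\le\delta$ or $|\ell(Y)|\le\delta$, with $\delta\ge0$, are weaker than the restriction $\ell(Y)=0$. The lower bounds therefore also cover $r$ assumptions on the sign or size of spillovers.

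\subsection{Restrictions with more structure}

The restrictions behind Theorem~\ref{th:upper} pool many units and single out particular assignments. Giving up either feature is costly.

Call a restriction \emph{unit-level} if it involves the potential outcomes of only one unit. Neighborhood interference and low-order interaction models (Cortez-Rodriguez et al., 2023) are built from such restrictions.

\begin{proposition}\label{prop:unit}
A model with $sN$ unit-level restrictions, divided among the units in any way, has
\[
\Risk(\Mod)\ge\frac{M^2}{20(2s+1)}.
\]
For each integer $0\le s<N$, some linear model of this kind has $\Risk(\Mod)\le(h_N/N)M^2/(s+1)$.
\end{proposition}

So it takes on the order of $N$ unit-level restrictions to do the work of one pooled restriction.

Call a model \emph{label-invariant} if it is unchanged when the units are permuted, in the assignments and the outcomes together. This is the natural requirement when no network or covariate distinguishes the units.

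\begin{proposition}\label{prop:invariant}
Let $1\le r<\binom N{\lfloor N/2\rfloor}$, and let $\kappa$ be the least nonnegative integer with $\binom N\kappa>r$. Every label-invariant model with $r$ restrictions has $\Risk(\Mod)\ge M^2/(384\kappa)$. Some linear model of this kind has $\Risk(\Mod)\le2M^2/\kappa$.
\end{proposition}

Note that $\kappa\to\infty$ exactly when $r$ grows faster than every power of $N$.

\subsection{The size of informative sets}

An \emph{exposure model} consists of the tables in which $Y_i(z)$ depends on $z$ only through a given effective treatment $f_i(z)$. Following Basse and Airoldi, call $z'$ \emph{informative} for $Y_i(z)$ if $f_i(z')=f_i(z)$ and $\Prob_\R(Z=z')>0$. Let $S_i(z)$ be the number of such $z'$. They related these numbers heuristically to the variance of the Horvitz--Thompson estimator. The next theorem gives a bound for all estimators in terms of
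\[
S=\frac1N\sum_{i=1}^N\big(S_i(\A)+S_i(\B)\big).
\]

\begin{theorem}\label{th:informative}
For every design and every exposure model with $f_i(\A)\ne f_i(\B)$ for all $i$,
\[
\Risk(\Mod,\R)\ge\frac{M^2}{\big(1+\sqrt{S+1/4}\big)^2}.
\]
If $S\ge2$ is a Hadamard order and $S-1$ divides $N$, some such model and design with this value of $S$ have $\Risk(\Mod,\R)\le M^2/(1+\sqrt{S-1})^2$.
\end{theorem}

The proof alters jointly unobserved outcomes, as Karwa and Airoldi (2026) do. The sharp constant comes from combining many overlapping sets of such outcomes. The theorem shows that, once the design can be chosen, the universal constraint is on the number of informative assignments. Their fraction of $\calZ$ can be exponentially small.

\subsection{Counting parameters and counting restrictions}

In the design-based setting, a large number of parameters does not by itself prevent inference. By \eqref{eq:law}, a model with at least $N2^N-N$ free parameters can have the same first-order minimax MSE as the no-interference model, which has $2N$. The limit on precision comes from the number of parameters removed.

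Our results are extremal, and this limits their scope. The constructions show that the lower bounds cannot be improved; we do not claim that their restrictions are plausible in a given application. Sparse network models impose so many restrictions that counting says little about them, and the model-specific bounds cited in Section~1.1 are the right tool there. We have not determined the sharp constants in Theorem~\ref{th:ci} or in Propositions~\ref{prop:unit} and~\ref{prop:invariant}.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. \emph{Annals of Applied Statistics} 11.
\item Basse, G. W. and Airoldi, E. M. (2017). Limitations of design-based causal inference and A/B testing under arbitrary and network interference. arXiv:1705.05752.
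\item Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. \emph{Journal of Causal Inference} 11.
\item Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. \emph{Biometrika} 91.
\item Gao, C., Harshaw, C., S\"avje, F. and Wang, Y. (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.
\item Hobby, C. R. and Rice, J. R. (1965). A moment problem in $L_1$ approximation. \emph{Proceedings of the American Mathematical Society} 16.
\item Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. \emph{Annals of Mathematical Statistics} 21.
\item Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. \emph{Journal of the American Statistical Association} 103.
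\item Hull, P. (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.
\item Kaas, R. and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica} 34.
\item Kandiros, V., Harshaw, C. and S\"avje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
\item Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
\item Manski, C. F. (2013). Identification of treatment response with social interactions. \emph{Econometrics Journal} 16.
\item McCarthy, P. J. (1969). Pseudo-replication: half samples. \emph{Review of the International Statistical Institute} 37.
\item Nordin, M. and Schultzberg, M. (2020). Properties of restricted randomization with implications for experimental design. arXiv:2006.14888.
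\item Paley, R. E. A. C. (1933). On orthogonal matrices. \emph{Journal of Mathematics and Physics} 12.
\item Pinkus, A. (1985). \emph{$n$-Widths in Approximation Theory}. Springer.
\item Radhakrishnan, J. and Ta-Shma, A. (2000). Bounds for dispersers, extractors, and depth-two superconcentrators. \emph{SIAM Journal on Discrete Mathematics} 13.
\item S\"avje, F., Aronow, P. M. and Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. \emph{Annals of Statistics} 49.
\item Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.
\item Ugander, J., Karrer, B., Backstrom, L. and Kleinberg, J. (2013). Graph cluster randomization: network exposure to multiple universes. \emph{Proceedings of KDD}.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{list}}

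\appendix
\section{Technical appendix}

By rescaling we take $M=2$, so outcomes lie in $[-1,1]$. For a design, write $p_z=\Prob(Z=z)$, $p(J)=\Prob(Z\in J)$ and $\|u\|=(\E\,u(Z)^2)^{1/2}$. The Euclidean norm is $\|\cdot\|_2$. Let $Y^*$ be the table $Y^*(z)=z$. The tables $\pm Y^*$ have no interference, and $\theta(\pm Y^*)=\pm2$.

\subsection{Three lemmas}

For linear $F$, the first lemma is the fact about vertices of a section of the cube that is used in approximation theory (Pinkus, 1985) and in balanced sampling (Deville and Till\'e, 2004). The general proof is the argument of Hobby and Rice (1965).

\begin{lemma}\label{lem:BU}
Let $F:[-1,1]^m\to\mathbb R^r$ be continuous and odd. There is a point $t$ with $F(t)=0$ and $|t_j|=1$ for all but at most $r$ indices $j$.
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. For a unit vector $x=(x_0,\dots,x_r)$, cut $[0,m]$ into consecutive intervals $I_0,\dots,I_r$ of lengths $mx_0^2,\dots,mx_r^2$, and set
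\[
t_j(x)=\sum_{k=0}^r\sgn(x_k)\,\big|I_k\cap[j-1,j]\big|\in[-1,1].
\]
The map $x\mapsto t(x)$ is odd. It is continuous because $|I_k|\to0$ as $x_k\to0$. We have $|t_j(x)|=1$ unless one of the $r$ cut points lies in $(j-1,j)$. The Borsuk--Ulam theorem states that a continuous odd map from the unit sphere of $\mathbb R^{r+1}$ to $\mathbb R^r$ has a zero. Apply it to $x\mapsto F(t(x))$.
\end{proof}

Fix a model $\Mod$ with $r$ restrictions. Say that $J\subseteq\calZ$ is \emph{masked} if some $Y\in\Mod$ has $\theta(Y)=0$ and $Y(z)\in\{z,-z\}$ for all $z\in J$. Partition $\calZ$ into \emph{cells}: the pair $\{\A,\B\}$, and a singleton for each other assignment.

\begin{lemma}\label{lem:cover}
Every cell is masked. There is also a masked set $J_0$ that contains all but at most $r$ cells, and hence all but at most $r+1$ assignments.
\end{lemma}

\begin{proof}
For a given $z$, the table with $Y(z')=z$ for all $z'$ has no interference and has $\theta=0$. It masks $\{z,-z\}$, which contains the cell of $z$.

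Now let $t$ have one coordinate in $[-1,1]$ for each cell, with $t_0$ belonging to $\{\A,\B\}$. Define
\[
Y^t(\A)=Y^t(\B)=t_0\A,\qquad Y^t(z)=t_zz\quad\text{for }z\ne\A,\B.
\]
Then $\theta(Y^t)=0$, and $t\mapsto Y^t$ is linear. Apply Lemma~\ref{lem:BU} to $F(t)=(\ell_1(Y^t),\dots,\ell_r(Y^t))$, where the $\ell_k$ define $\Mod$. The resulting table lies in $\Mod$ and masks the union of the cells whose coordinate is $\pm1$.
\end{proof}

\begin{lemma}\label{lem:est}
Let $\hat\theta$ have worst-case MSE $\rho^2$ on $\Mod$ under some design, and put
$u(z)=\frac12\big(\hat\theta(z,z)-\hat\theta(z,-z)\big)$. Then $\|u-2\|\le\rho$. For every masked $J$, we have $\|u1_J\|\le\rho$ and $p(J)\le\rho^2$.
\end{lemma}

\begin{proof}
Let $T(z,y)=\frac12(\hat\theta(z,y)-\hat\theta(z,-y))$. The error of $T$ at $Y$ is half the difference between the errors of $\hat\theta$ at $Y$ and at $-Y$. Since $\Mod=-\Mod$, the MSE of $T$ is at most $\rho^2$ on $\Mod$.

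At $Y^*$ we have $T=u(Z)$, which gives $\|u-2\|\le\rho$. At a table masking $J$ we have $\theta=0$ and $T=\pm u(Z)$ on $J$, which gives $\|u1_J\|\le\rho$. Finally, $2\sqrt{p(J)}\le\|(2-u)1_J\|+\|u1_J\|\le2\rho$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take any design and estimator. By Lemma~\ref{lem:cover}, $\calZ$ is a union of at most $r+1$ masked sets. Lemma~\ref{lem:est} gives $\|u\|^2\le(r+1)\rho^2$ and $\|u\|\ge2-\rho$. Therefore $\rho\ge2/(1+\sqrt{r+1})$. If $\hat\theta$ is unbiased at $\pm Y^*$, then $\E\,u(Z)=2$, so $4\le\|u\|^2\le(r+1)\rho^2$.
\end{proof}

The constructions use the estimator $H(z,y)=\frac2N\langle z,y\rangle$. Let $C_z$ denote the linear restriction $\langle z,Y(z)-Y^\circ(z)\rangle=0$. Note that $C_\A$ holds for every table. Put $c=Y(\A)+Y(\B)\in[-2,2]^N$. Since $2Y_i^\circ(z)=c_i+z_i(Y_i(\A)-Y_i(\B))$, the restriction $C_z$ implies
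\begin{equation}\label{eq:error}
H(z,Y(z))-\theta(Y)=\langle z,c\rangle/N.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
(a) Take a Hadamard matrix of order $h_N$, and negate columns so that its first row is all ones. Let $m=\min(r+1,h_N)$. Let $z^1=\A,z^2,\dots,z^m$ be the first $m$ rows, truncated to $N$ columns. Impose $C_{z^j}$ for $2\le j\le m$, and let $Z=z^j$ with $j$ uniform. Padding $c$ with zeros and using orthogonality gives
\[
\sum_{j=1}^m\langle z^j,c\rangle^2\le h_N\|c\|_2^2\le4Nh_N.
\]
By \eqref{eq:error}, the MSE of $H$ is at most $4h_N/(mN)$.

(b) Take a Hadamard matrix of order $r+1$ whose first row and first column are all ones. Delete the first column, and repeat each other column $N/r$ times. This gives assignments $z^1=\A,\dots,z^{r+1}$ that are constant on $r$ equal groups. Impose $C_{z^j}$ for $j\ge2$, and choose $j$ uniformly.

The remaining columns sum to zero, so $H$ is unbiased by \eqref{eq:error}. Let $\bar c_k$ be the mean of $c$ over group $k$. By orthogonality of the columns,
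\[
\operatorname{Var}H=\frac1{r^2}\sum_{k=1}^r\bar c_k^{\,2}\le\frac2{rN}\sum_i|c_i|\le\frac{2(2-|\theta|)}r\le\frac{4-\theta^2}r.
\]
The second inequality uses $|c_i|+|Y_i(\A)-Y_i(\B)|\le2$. With $\lambda=\sqrt r/(1+\sqrt r)$, the MSE of $\lambda H$ is at most
\[
\lambda^2\,\frac{4-\theta^2}r+(1-\lambda)^2\theta^2=\frac4{(1+\sqrt r)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
(a) Lemmas~\ref{lem:cover} and~\ref{lem:est} give $\rho^2\ge p(J_0)\ge\tau_{r+1}$.

(b) Let $K$ consist of the $r-1$ most likely assignments, let $J=\calZ\setminus K$, and let $\tau=p(J)=\tau_{r-1}$. Impose
\[
L\big(z,Y(z)-Y^\circ(z)\big)=0\ \text{ for each }z\in K,
\qquad
\sum_{z\in J}p_zL\big(z,Y(z)-Y^\circ(z)\big)=0.
\]
Use the estimator $L$ on $K$ and $L/2$ on $J$. Put $e(z)=L(z,Y^\circ(z))-\theta$. Since $\theta(Y^\circ)=\theta(Y)$, we have $\|e\|^2\le v$. The contribution of $K$ to the MSE is $\E[e^21_K]\le v$.

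On $J$, write $(L/2-\theta)^2=L^2/4-\theta(L-\theta)$. The last restriction gives $\E[(L-\theta)1_J]=\E[e1_J]$. As $|L|\le2$ and $|\theta|\le2$, the contribution of $J$ is at most $\tau+2|\E[e1_J]|\le\tau+2\sqrt{\tau v}$. The total is at most $(\sqrt\tau+\sqrt v)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
Let $N\ge2$. For all three designs, $\tau_k=\max(1-k/n,0)$ and $n\ge N$. It suffices to apply Theorem~\ref{th:fixed} with $v=O(1/N)$. By \eqref{eq:error}, the choice $L=H$ allows $v=4/N$ under the Bernoulli Design. It allows $v=8/N$ under the conditional version, which conditions on an event of probability at least $1/2$. Under complete randomization, take $L$ to be the difference in means. Without interference it is unbiased, and Neyman's formula bounds its variance by
\begin{equation}\label{eq:neyman}
\frac N{N-1}\Big(\frac1{N_A}+\frac1{N-N_A}\Big).
\end{equation}
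This is $O(1/N)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:ci}}

\begin{proof}[Proof of Theorem~\ref{th:ci}]
Let $I$ be honest, with worst-case expected length $\lambda$. We prove one lower bound for each term, and then the upper bound.

\medskip\noindent\emph{The term in $r$.} Put
\[
\gamma=\min\Big\{\frac12,\ \frac1{16\sqrt{\alpha(r+1)}}\Big\}.
\]
We show that $\lambda\ge0.04\gamma$, and may assume that $\lambda\le0.02$.

Consider the table that masks $J_0$. For $Z\in J_0$, it produces the same data as $Y^*$ or $-Y^*$. Coverage at these three tables shows that $I$ contains both $0$ and one of $\pm2$ with probability at least $p(J_0)-3\alpha$. Hence $p(J_0)\le3\alpha+\lambda/2\le0.16$. The set $K=\calZ\setminus J_0$ thus has $|K|\le r+1$ and $p(K)\ge0.84$.

Let $(g_z)_{z\in K}$ be independent of each other and of $Z$. Each equals $\gamma$ with probability $4\alpha$, $-\gamma$ with probability $4\alpha$, and $0$ otherwise. Put $W=\sum_{z\in K}g_zz$, and let $\phi$ clip each coordinate to $[-1,1]$. Define two random tables by
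\[
Y^0(z)=\phi(W),\qquad Y^1(z)=\phi(W+\gamma z).
\]
Neither has interference, so both lie in $\Mod$. Write $\Prob_0$ and $\Prob_1$ for the joint laws of table and assignment.

We have $\theta(Y^0)=0$. Since $\E W_i^2\le8\alpha(r+1)\gamma^2\le1/32$, each event $|W_i|>1/2$ has probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, at least half the units have $|W_i|\le1/2$. In $Y^1$, each such unit has effect $2\gamma$, and no unit has a negative effect. Therefore
\begin{equation}\label{eq:cover}
\Prob_1(\theta\ge\gamma\text{ and }\theta\in I)\ge0.75-\alpha\ge0.7.
\end{equation}

For $z\in K$, let $\beta_z$ be the probability that $0\notin I\big(z,\phi(W-g_zz+\gamma z)\big)$. This event is independent of $g_z$. At the assignment $z$, these data are produced by $Y^0$ when $g_z=\gamma$, and by $Y^1$ when $g_z=0$. The first fact gives
\[
\alpha\ge\Prob_0(0\notin I)\ge4\alpha\sum_{z\in K}p_z\beta_z.
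\]
The second then gives
\[
\Prob_1(0\in I)\ge(1-8\alpha)\sum_{z\in K}p_z(1-\beta_z)\ge0.6\,(0.84-0.25)>0.35.
\]
Together with \eqref{eq:cover}, this yields $\Prob_1(|I|\ge\gamma)\ge0.05$, so $\lambda\ge0.05\gamma$.

\medskip\noindent\emph{The term in $N$.} This is a standard testing argument. Let
\[
\mu=\min\Big\{\frac12,\ \sqrt{\frac{\log(1/\alpha)}{8N}}\Big\},
\]
so that $N\mu\ge1/2$. With $U_i$ independent and uniform on $[-1,1]$, now set $Y_i^0(z)=\sgn(U_i)$ and $Y_i^1(z)=\sgn(U_i+\mu z_i)$. These tables have no interference. We have $\theta(Y^0)=0$ and $\theta(Y^1)=2X/N$, where $X$ is binomial with parameters $N$ and $\mu$.

If $N\mu\ge1$, then $\Prob(X\ge\lfloor N\mu\rfloor)\ge1/2$ (Kaas and Buhrman, 1980). Otherwise $\Prob(X\ge1)\ge1-e^{-1/2}>0.39$. In both cases $X\ge N\mu/2$ with probability at least $0.39$, so $\Prob_1(\theta\ge\mu\text{ and }\theta\in I)\ge0.34$.

Given $Z$, the products $Z_iY_i(Z)$ are independent signs, with mean $0$ under $\Prob_0$ and mean $\mu$ under $\Prob_1$. The likelihood ratio of the data thus has second moment $(1+\mu^2)^N\le\alpha^{-1/8}$ under $\Prob_0$. By the Cauchy--Schwarz inequality, $\Prob_1(0\notin I)\le\alpha^{7/16}<0.28$. Hence $\Prob_1(|I|\ge\mu)\ge0.06$ and $\lambda\ge0.06\mu$.

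\medskip\noindent\emph{The upper bound.} The interval $[-2,2]$ is always honest, and it suffices when $\alpha r<1$. Otherwise let $k=\lceil\alpha r\rceil$, and draw $z^1,\dots,z^r$ independently and uniformly from $\calZ$.

For a set $Q$ of $k$ indices, signs $(\sigma_j)_{j\in Q}$ and $w\in\{-1,1\}^N$, the quantity $\sum_{j\in Q}\sigma_j\langle z^j,w\rangle$ is a sum of $kN$ independent signs. There are at most $2^N(2e/\alpha)^k$ such choices. By Hoeffding's inequality, with probability at least $1-(2/e)^N>0$ all these sums are at most
\[
b=\sqrt{2kN\big(N+k\log(2e/\alpha)\big)}.
\]
Fix such a draw. By convexity, $\sum_{j\in Q}|\langle z^j,c\rangle|\le2b$ for every $Q$ and every $c\in[-2,2]^N$. So at most $k-1<\alpha r$ indices have $|\langle z^j,c\rangle|/N>\varepsilon$, where
\[
\varepsilon=\frac{2b}{kN}=\sqrt{\frac8k+\frac{8\log(2e/\alpha)}N}.
\]
Impose $C_{z^1},\dots,C_{z^r}$, and let $Z=z^j$ with $j$ uniform. By \eqref{eq:error}, the interval $[H-\varepsilon,H+\varepsilon]$ is honest.
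\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Assume (i). Fix $\alpha\le1/20$, and let $x^2=2\sigma^2\log(4/\alpha)$. For large $N$, the interval $\hat\theta\pm x/\sqrt N$ is honest. Theorem~\ref{th:ci} then gives
\[
\liminf_{N\to\infty}\frac{r_N}N\ge\frac{c_0}{\sigma^2\alpha\log(4/\alpha)}
\]
for a universal $c_0>0$. Letting $\alpha\to0$ proves (ii).

Assume (ii). For a class of sets of VC dimension $V$, the empirical distribution of $r$ independent draws has expected uniform error $O(\sqrt{V/r})$ (Vershynin, 2018, Theorem~8.3.23). Half-spaces of $\mathbb R^N$ have VC dimension $N+1$. So there are $z^1,\dots,z^{r_N}$ whose empirical distribution agrees with the Bernoulli Design on all half-spaces, up to a uniform error $o(1)$. Use this distribution as the design, and impose each $C_{z^j}$. By \eqref{eq:error} and Hoeffding's inequality,
\[
\Prob\big(\sqrt N\,|H-\theta|>x\big)\le2e^{-x^2/8}+o(1)
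\]
uniformly over the model.
\end{proof}

\subsection{Proofs for Section~\ref{sec:discussion}}

In each lower bound, $\rho^2$ is the worst-case MSE of a given design and estimator.

\begin{proof}[Proof of Proposition~\ref{prop:unit}]
Every cell has probability at most $\rho^2$, by Lemmas~\ref{lem:cover} and~\ref{lem:est}. Greedily form disjoint sets $J_1,\dots,J_m\subseteq\calZ\setminus\{\A,\B\}$ with $4\rho^2\le p(J_k)\le5\rho^2$, until the rest of $\calZ\setminus\{\A,\B\}$ has probability less than $4\rho^2$. Adding up probabilities gives $1\le5\rho^2(m+1)$. It remains to show that $m\le2s$.

Say that unit $i$ is \emph{free} on $J_k$ if some function $y:\calZ\to[-1,1]$ satisfies the restrictions on unit $i$, vanishes at $\A$ and $\B$, and equals $z_i$ on $J_k$. Suppose that unit $i$ carries $s_i$ restrictions. Apply Lemma~\ref{lem:BU} to these restrictions, evaluated at the function that equals $t_kz_i$ on each $J_k$ and $0$ elsewhere. Since $y$ may be replaced by $-y$, the unit is free on all but at most $s_i$ of the sets. If $\eta_k$ is the fraction of units not free on $J_k$, it follows that $\sum_k\eta_k\le s$.

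Fix $k$. Give each free unit its function $y$, and give every other unit its outcomes in $Y^*$. The resulting table lies in $\Mod$, because each restriction involves one unit. It agrees with $Y^*$ on $J_k$ and has $\theta=2\eta_k$. The triangle inequality gives $(2-2\eta_k)\sqrt{p(J_k)}\le2\rho$, so $\eta_k\ge1/2$. Hence $m\le2s$.

For the upper bound, use the construction of Theorem~\ref{th:upper}(a) with $s+1$ rows. Replace each $C_{z^j}$ by the $N$ equations $Y_i(z^j)=Y_i^\circ(z^j)$, which imply it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:invariant}]
We have $1\le\kappa\le N/2$. A \emph{layer} is the set of assignments with a given number of $A$'s. Call it \emph{large} if it has at least $2(r+1)$ elements. The set $J_0$ contains at least half of each large layer. By invariance, every relabeling of $J_0$ is masked, and so has probability at most $\rho^2$. Averaging over relabelings shows that the large layers have total probability at most $2\rho^2$.

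Outside the large layers, the smaller arm has at most $2\kappa$ units. Indeed, if $N\ge3\kappa+2$, then $\binom N{\kappa+1}\ge2\binom N\kappa\ge2(r+1)$, so a layer is large whenever both arms have more than $\kappa$ units. Otherwise $N/2\le2\kappa$.

We may assume that $\rho^2\le1/4$. After exchanging $A$ and $B$ if necessary, with probability at least $1/4$ the number $n$ of units given $A$ is at most $\min(2\kappa,N/2)$. Draw a table with no interference as follows. Let $U$ be uniform on $[0,1]$. Set $Y_i(\B)=0$, and given $U$ let the $Y_i(\A)$ be independent signs, positive with probability $U$.

After $n$ of these signs are seen, the expected posterior variance of $U$ is $1/(6(n+2))$. By conditioning on $U$, the posterior variance of $\theta$ is at least $(2(N-n)/N)^2$ times that of $U$. This factor is at least $1$ when $n\le N/2$. Hence
\[
\rho^2\ge\frac14\cdot\frac1{6(2\kappa+2)}\ge\frac1{96\kappa}.
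\]

For the upper bound with $\kappa=1$, impose no restrictions and use the estimator $0$. For $\kappa\ge2$, use complete randomization with $N_A=\kappa-1$. At each of its $\binom N{\kappa-1}\le r$ assignments, require the difference in means to be the same for $Y$ and $Y^\circ$. This model is label-invariant, and by \eqref{eq:neyman} its risk is at most $4/(\kappa-1)\le8/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:informative}]
Let $Y^\dagger_i(z)$ equal $1$ if $f_i(z)=f_i(\A)$, $-1$ if $f_i(z)=f_i(\B)$, and $0$ otherwise. This table lies in the model and has $\theta=2$. Put $u(z)=\hat\theta(z,Y^\dagger(z))$, and let $w$ be $u$ clipped to $[0,2]$. Then $\|w-2\|\le\|u-2\|\le\rho$.

For $z$ in the support of the design, let $\delta_z\in[0,1]$ be the fraction of units with $f_i(z)\in\{f_i(\A),f_i(\B)\}$. Then $\sum_z\delta_z=S$. Call $\sum_{z\in J}\delta_z$ the \emph{load} of a set $J$. Starting from singletons, repeatedly merge two sets of load at most $1/2$. This partitions the support into sets of load at most $1$, of which at most one has load at most $1/2$.

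Let $J$ be one of these sets, with load $x$. The assignments in $J$ reveal at most $Nx$ of the $2N$ values $Y_i(\A),Y_i(\B)$. In $Y^\dagger$, reverse the sign of each unrevealed value, at all assignments with the corresponding effective treatment. The new table lies in the model, agrees with $Y^\dagger$ on $J$, and has $\theta\le2x-2$. A convex combination of it with $Y^\dagger$ has $\theta=2x-2$. Therefore
\[
\E\big[(u+2-2x)^21_J\big]\le\rho^2.
\]
Wherever $w>0$, we have $u+2(1-x)\ge w+w(1-x)=(2-x)w$. Hence $\E[w^21_J]\le\rho^2/(2-x)^2$.

The function $(2-x)^{-2}$ is convex. Checking endpoints shows that it is at most $x$ on $[1/2,1]$ and at most $x+1/4$ on $[0,1/2]$. Summing over the partition gives $\|w\|^2\le(S+1/4)\rho^2$. Since $\|w\|\ge2-\rho$, the lower bound follows.

For the upper bound, take the design of Theorem~\ref{th:upper}(b) with $r=S-1$. It has $S$ distinct assignments. Let $f_i(z)=z_i$ at these assignments and at $\B$, and give every other assignment its own effective treatment. Each assignment in the support is informative for exactly one of $Y_i(\A)$ and $Y_i(\B)$, so $S_i(\A)+S_i(\B)=S$ for all $i$. This model satisfies every $C_{z^j}$, so the bound of Theorem~\ref{th:upper}(b) applies.
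\end{proof}

\end{document}
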